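# Competing with the best relaxations in hindsight in multi-objective mixed-integer optimization with low-dimensional nonconvex constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Relax-and-refine methods treat multi-objective mixed-integer nonconvex problems by solving mixed-integer linear programs (MILPs), and these have to stay small. We present a scheme that competes, on every instance, with the best piecewise linear relaxations chosen in hindsight. We assume linear objectives, $p$ Lipschitz constraints in a fixed number of variables each, a MILP solver, and a routine for bounding one constraint function on a polytope.

Suppose that $\sigma$ affine underestimators on arbitrary boxes or simplices close a search zone with a margin proportional to $\rho$, and let $\Lambda\approx\log(1/\rho)$. Without knowing them, the scheme settles the zone with $O(\sigma\Lambda\log(p\sigma\Lambda))$ MILPs, each having $O(p\sigma\log(2p\sigma))$ additional binary variables. On a sequence of zones, it competes in the same way with every offline strategy that carries a prescribed number of pieces from zone to zone.

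Both bounds are optimal in the worst case, up to powers of $\log(p\sigma\Lambda)$, among deterministic rules that keep both quantities polynomial and see the linear constraints only through the MILP solver. The expected work between two MILPs is polynomial, but of high degree.

**Key Words:** multi-objective optimization, mixed-integer nonconvex optimization, enclosure, adaptive refinement, competitive analysis.

**Mathematics subject classifications (MSC 2020):** 90C11, 90C26, 90C29, 90C60

## 1 Introduction

A mixed-integer nonconvex problem whose nonlinear constraints involve few variables each can be handed to a MILP solver. One replaces every nonlinear function by a piecewise linear underestimator, solves the resulting MILP, and refines the pieces containing the solution [7, 12, 18, 19]. Link and Volkwein [16] and Eichfelder, Link, Volkwein and Warnow [11] carried this *relax-and-refine* approach over to several objectives. There the image space is divided into search zones, and each zone has its own relaxation.

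The authors of [11] identify the central question as how complex the relaxations have to become and how much of this complexity can be avoided. They hope that a single zone needs only a small relaxation, and they ask for strategies that select the constraints to be refined.

The available guarantees are of two kinds. The first is convergence or finite termination [7, 11, 16, 18, 19], sometimes with a worst-case bound obtained by counting the cells of a sufficiently fine partition, as in [12, Theorem 3.7]. The second concerns the least number of pieces that approximate one function uniformly on its domain [8, 10]. Neither compares the relaxations built by an algorithm with the smallest one that would have sufficed for the instance at hand. The gap can be large: Example 7.1 has a zone that a single disjunction closes, while a box partition needs a number of boxes that is polynomial in the inverse feasibility tolerance.

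In this work we prove such a comparison. We measure a zone by the least number $\sigma$ of polyhedral regions, each infeasible for one constraint, that remove its critical points with margin $\rho$. This number is at most the size of any sufficient relaxation on boxes or simplices, whatever their shapes and orientations. For $p$ Lipschitz constraints in a fixed number of variables each, and with $\Lambda\approx\log(1/\rho)$, we obtain the following.

- A zone is settled by $O(\sigma\Lambda\log(p\sigma\Lambda))$ MILPs with $O(p\sigma\log(2p\sigma))$ additional binary variables each (Theorem 4.1). The accuracy enters the second bound only through $\sigma$. Thus, whenever the hope of [11] is justified, an algorithm can exploit it.
- Suppose that a strategy knowing all zones in advance keeps $b$ regions between zones and introduces $D_b$ regions in total. Then $K$ zones need only $K+O(D_b\Lambda)$ MILPs, and the MILPs for a zone have $O(p(b+\sigma))$ additional binary variables, both up to logarithmic factors (Theorem 4.2). Individual relaxations and one shared relaxation are the two extreme choices of $b$.
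- For deterministic rules that learn about the linear constraints only from the MILP solver, the factors $p$ and $\Lambda$ and the trade-off governed by $b$ are essentially unavoidable (Theorems 7.2 and 7.3).

The comparison has limits. It is made with relaxations that treat each constraint separately and have a margin. It counts pieces, so it does not cover formulations that encode many pieces by few variables. We bound the number and size of the MILPs, not the time needed to solve them. The remaining work is polynomial of high degree, and we make no claim of practical efficiency.

Several ingredients are known. Convex sets without feasible points underlie intersection cuts [4, 21]. Doubling weights and sampling a net is due to Clarkson [9] and Brönnimann and Goodrich [6]. Keeping weights away from zero in order to follow a moving target comes from online learning [1, 14], and our analysis of restarts is modeled on paging [22]. Halfspaces can be learned from logarithmically many counterexamples [17], and our determinant argument adapts the construction of barycentric spanners [2]. Instance-dependent bounds of a different kind, for function evaluations in Lipschitz optimization, are given in [3].

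The main obstacle is that the best regions range over a continuum, and a grid of candidates has size polynomial in $1/\rho$. We describe inner approximations of these regions by a bounded number of earlier MILP solutions. The candidates are then few enough to be listed and tested.

Section 2 fixes the setting and the benchmark. The main algorithm is given in Section 3 and analyzed in Section 4. Sections 5 and 6 construct its cuts and its refinement routine. Section 7 contains the lower bounds.

## 2 Definitions and notations

Inequalities between vectors are meant componentwise, $[p]:=\{1,\dots,p\}$, $e$ is the all-one vector, and logarithms have base two. We study

$$\min f(x)\quad\text{s.t.}\quad x\in P,\qquad g_j(x_{J_j})\le 0\ \text{ for } j\in[p]. \tag{MOP}$$

Here $f\colon\mathbb R^n\to\mathbb R^r$ is affine. The compact set $P\subseteq X:=[0,1]^n$ is described by linear inequalities and integrality conditions, possibly with auxiliary variables. Each $J_j\subseteq[n]$ has $l$ elements, which can be arranged by adding dummy arguments. Each $g_j$ is Lipschitz continuous on $Y:=[0,1]^l$ with constant $\kappa\ge1$ in the maximum norm. Apart from the Lipschitz assumption, this is the problem of [11] after rescaling.

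We write $S$ for the feasible set. For $\theta\in(0,1]$, the set $S^\theta$ of *$\theta$-feasible* points is obtained by requiring only $g_j\le\theta$. We fix a *margin* $\rho\le\theta/(3\kappa)$ that is a power of two, and put

$$\Lambda:=\log(l/\rho)\ge2,\qquad m:=2^{4l+1}.$$

**The number $l$ is fixed.** Constants in $O(\cdot)$ and degrees of polynomials depend on $l$ only.

Two solvers are used. The *MILP solver* returns some optimal solution or reports infeasibility. The *bounding routine* returns, for a polytope $Q\subseteq Y$, a lower bound on $\min_Q g_j$ with error less than $\rho$ (and $+\infty$ if $Q=\emptyset$). It takes the place of the overestimation problem in [11].

**Definition 2.1** A *cut* is a pair $(j,h)$, where $h=(h_1,\dots,h_k)$ consists of affine functions with $|h_i|\le1$ on $Y$, and $g_j>0$ on the *region* $\{y\in Y\mid h(y)>0\}$. The cut *removes* $x$ if $h(x_{J_j})>0$.

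A cut removes no point of $S$. It is imposed with $k$ binary variables $\beta_i$ through $\sum_i\beta_i=1$ and $h_i(x_{J_j})\le1-\beta_i$. The benchmark uses cuts with a margin.

**Definition 2.2** A *reference cut* is a cut $(j,h)$ with $m$ functions, not necessarily distinct, such that $g_j\ge\rho$ on $\{y\in Y\mid h(y)\ge0\}$. It *removes $x$ safely* if $h(x_{J_j})\ge\rho e$. A set of reference cuts is a *certificate* for $W\subseteq X$ if every point of $W$ is removed safely by one of them. The least size of a certificate is denoted by $\sigma(W)$.

To relate this to the usual relaxations, call $(j,C,\mathcal L)$ a *piece* if $C\subseteq Y$ is a box or a full-dimensional simplex and $\mathcal L$ is affine with $\mathcal L\le g_j$ on $C$.

**Proposition 2.3** *(i) Let $s$ pieces be given such that every $x\in W$ satisfies $x_{J_j}\in C$ and $\mathcal L(x_{J_j})\ge2\kappa\rho$ for one of them. Then $\sigma(W)\le s$.*

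*(ii) If $W\subseteq P\setminus S^\theta$, then $\sigma(W)\le p\lceil3\kappa/\theta\rceil^l$.*

*Proof.* (i) Consider a piece for which $Q:=\{y\in C\mid\mathcal L(y)\ge2\kappa\rho\}$ is nonempty, and let $Q':=Q+[-\rho,\rho]^l$. This is a linear image of a polytope described by at most $4l+1$ inequalities, so it has at most $m$ facets. Write $Q'=\{h\ge0\}$ with $\|\nabla h_i\|_1=1$. Then $h\ge\rho e$ on $Q$, and $g_j\ge\kappa\rho\ge\rho$ on $Q'\cap Y$.

Each $h_i$ varies by one over $Y$, so $h_i\ge-1$ there. If $h_i>1$ somewhere in $Y$, then $h_i>0$ on $Y$ and we replace it by the constant one. This gives one reference cut per piece.

(ii) Split $Y$ into $\lceil3\kappa/\theta\rceil^l$ equal cubes. On a cube containing a point with $g_j>\theta$, the constant $2\theta/3\ge2\kappa\rho$ underestimates $g_j$. Apply (i). □

Part (i) applies to every relaxation on box or simplex partitions that still excludes $W$ when its inequalities $\mathcal L\le0$ are weakened to $\mathcal L\le2\kappa\rho$. Since the pieces may overlap, it also applies to the collection of all pieces used in a run of spatial branch-and-bound or bound tightening that excludes $W$ with this tolerance.

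Enclosure algorithms generate a sequence of *subproblems*

$$v_k:=\min\{\varphi_k(x)\mid x\in S\cap P_k\},\qquad P_k:=\{x\in P\mid f(x)\le u^k\},\qquad k\in[K].$$

The vector $u^k\in(\mathbb R\cup\{\infty\})^r$ determines the search zone. The scalarization $\varphi_k$ is a maximum of finitely many affine functions, and $\min\emptyset=\infty$. For a finite set $\mathcal C$ of cuts, the relaxed subproblem is

$$\min\varphi_k(x)\quad\text{s.t.}\quad x\in P_k,\ \text{ no cut in $\mathcal C$ removes } x. \tag{R$_k(\mathcal C)$}$$

Subproblem $k$ is *settled* once such a MILP is infeasible or the solver returns a $\theta$-feasible point. In the first case $S\cap P_k=\emptyset$. In the second, the point satisfies $\varphi_k(x)\le v_k$. We put

$$W_k(v):=\{x\in P_k\setminus S^\theta\mid\varphi_k(x)\le v\},\qquad W_k:=W_k(v_k),\qquad \sigma_k:=\sigma(W_k).$$

We call the points of $W_k$ *critical*. A solution of (R$_k(\mathcal C)$) that does not settle the subproblem is critical. For a zone without feasible points, $\sigma_k$ is at most the number of pieces of any relaxation that closes the zone with tolerance $2\kappa\rho$.

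Relaxations can also be reused, which leads to the benchmark for the whole sequence.

**Definition 2.4** Let $b\in\mathbb N$. A *schedule with memory $b$* consists of certificates $\mathcal C_k$ for $W_k$ and sets $\mathcal M_k\subseteq\mathcal M_{k-1}\cup\mathcal C_k$ with $|\mathcal M_k|\le b$, where $k\in[K]$ and $\mathcal M_0=\emptyset$. Its *cost* is $\sum_k|\mathcal C_k\setminus\mathcal M_{k-1}|$. The least cost is denoted by $D_b$.

A schedule may use full knowledge of all subproblems. We always have $D_b\le\sum_k\sigma_k$. Moreover, $D_b=\sigma(\bigcup_kW_k)$ as soon as $b$ is at least this number.

## 3 Main algorithm

The algorithm works in *epochs*. An epoch has an integer *budget* $B\ge2$ and proposes a set of cuts. It may then be passed a point of $X$ that these cuts do not remove, upon which it proposes a new set. After $T(B)$ points it is *complete*. Sections 5 and 6 prove the following.

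**Proposition 3.1** *There are numbers $\Gamma(B)=O(\Lambda\log(pB\Lambda))$ and epochs of length $T(B)=\lfloor B\,\Gamma(B)\rfloor+1$ with these properties.*

*(i) Every proposed set has $O(pB\log(pB))$ cuts. Each cut has $2m(l+1)$ functions, whose coefficients have $O(\Lambda)$ bits.*

*(ii) If the first $t$ points passed to the epoch have a certificate of size $s\le B$, then $t\le s\,\Gamma(B)$. In particular, the points of a complete epoch have no certificate of size at most $B$.*

*(iii) The expected time for one proposal, counting a call of the bounding routine as one step, is polynomial in $p$, $B$, $\Lambda$ and the encoding length of the points.*

Randomness affects only (iii). Properties (i) and (ii) hold in every run.

**Algorithm 1** Relax-and-refine with memory $b$

```
Input: subproblems k = 1, ..., K, revealed one at a time; memory b ≥ 1
 1: Set B = 2b and start an epoch with budget B
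 2: for k = 1, ..., K do
 3:     Solve (R_k(C)) for the currently proposed set C
 4:     while the solver returns a point x that is not θ-feasible do
 5:         Pass x to the epoch
 6:         if the epoch is complete then
 7:             if all its points stem from subproblem k then set B = 2B
 8:             Start a new epoch with budget B
 9:         end if
10:         Solve (R_k(C)) for the currently proposed set C
11:     end while
12:     if B > 2b then set B = 2b and start a new epoch with budget B
13: end for
Output: for each k, a θ-feasible x in P_k with φ_k(x) ≤ v_k,
        or the statement that P_k contains no feasible point
```

Each subproblem may depend on the results of the earlier ones, as it does when zones are given by local upper bounds [11, 15]. The numbers $\sigma_k$ and $D_b$ then refer to the sequence that actually occurs.

## 4 Termination and instance-wise bounds

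By Proposition 3.1(i), the number of additional binary variables in a MILP is a constant multiple of its number of cuts. We therefore count cuts. The assumptions of Section 2 are in force throughout.

### One search zone

**Theorem 4.1** *Run Algorithm 1 with $K=b=1$. Let $v\in\mathbb R\cup\{\infty\}$ and $s:=\max\{1,\sigma(W_1(v))\}$. Within the first $O(s\Lambda\log(ps\Lambda))$ MILPs, either the subproblem is settled or some MILP has optimal value greater than $v$. Up to that moment, every MILP has $O(ps\log(2ps))$ cuts. In particular, the subproblem is settled within these bounds for $s=\max\{1,\sigma_1\}$.*

*Proof.* The budgets are $2,4,8,\dots$, and the first one with $B\ge s$ satisfies $B\le2s$. As long as neither event occurs, all points passed to the epochs lie in $W_1(v)$. By Proposition 3.1(ii), the epoch with budget $B$ cannot be completed during that time. Summing the lengths of the epochs gives the first bound, and Proposition 3.1(i) gives the second. For $v=v_1$, no MILP has optimal value greater than $v$. □

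The algorithm does not know $v$. So it matches the lower bounds attainable with $s$ reference cuts for all $s$ at once.

### Many search zones

**Theorem 4.2** *Let $b\in\mathbb N$, $s_k:=b+\sigma_k$ and $s:=\max_k s_k$. Algorithm 1 settles all subproblems, and the following hold.*

*(i) Every MILP solved for subproblem $k$ has $O(ps_k\log(2ps_k))$ cuts.*

*(ii) The total number of MILPs is at most $K+O(D_b\,\Lambda\log(ps\Lambda))$.*

*Proof.* If a budget $B$ is doubled during subproblem $k$, then a complete epoch consisted of points of $W_k$, and so $B<\sigma_k$. Hence the budget is at most $2\max\{b,\sigma_k\}$ during this subproblem, which gives (i). Every epoch completed during subproblem $k$, except possibly the first, doubles the budget. Since $\sigma_k$ is finite by Proposition 2.3(ii), the subproblem is settled.

For (ii), note that all but $K$ of the MILPs produce a point that is passed to an epoch. An epoch with budget $B$ receives $O(B\Lambda\log(ps\Lambda))$ points. We bound the budgets by means of an optimal schedule. Put $d_k:=|\mathcal C_k\setminus\mathcal M_{k-1}|$. By induction on $k_2$,

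$$\bigcup_{k=k_1}^{k_2}(\mathcal C_k\cup\mathcal M_k)\subseteq\mathcal M_{k_1-1}\cup\bigcup_{k=k_1}^{k_2}(\mathcal C_k\setminus\mathcal M_{k-1}). \tag{4.1}$$

Consider a complete epoch with budget $B$ whose first and last points stem from subproblems $k_1$ and $k_2$. By (4.1), its points have a certificate of size at most $b+\sum_{k=k_1}^{k_2}d_k$. This number exceeds $B$ by Proposition 3.1(ii). As $B\ge2b$, we get

$$B<2\sum_{k=k_1}^{k_2}d_k. \tag{4.2}$$

There are four kinds of epochs.

1. *Complete epochs with $k_1<k_2$.* Each index $k$ lies in at most two of their intervals $[k_1,k_2]$. By (4.2), their budgets sum to at most $4D_b$.
2. *Complete epochs with $k_1=k_2=k$.* For fixed $k$, their budgets double from one to the next and are less than $2d_k$. Their total over all $k$ is at most $4D_b$.
3. *Epochs abandoned in line 12.* There is at most one for each $k$. Its budget is twice that of an epoch of the second kind for the same $k$, and so is less than $4d_k$. The total is at most $4D_b$.
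4. *The epoch running at the end.* Its budget is $2b$. If $D_b>2b$, this budget is less than $D_b$. Otherwise, (4.1) with $k_1=1$ gives a certificate of size at most $D_b\le2b$ for its points. It then receives at most $D_b\Gamma(2b)$ points.

Adding the four contributions proves (ii). □

**Remark 4.3** (a) In [11], new zones inherit the relaxation of the zone that created them. Suppose that the subproblems form a tree that is processed depth first. Suppose also that each has a certificate $\mathcal C_k$ of size at most $b$, obtained by modifying that of its parent. The traversal uses each edge at most once in each direction. Taking $\mathcal M_k=\mathcal C_k$ therefore shows that $D_b$ is at most $|\mathcal C_1|$ plus the number of insertions and deletions along the edges.

(b) Another method may stop on a zone containing feasible points before it has removed all critical points, because its solver happens to return a $\theta$-feasible point. We do not compete with such luck. The lower bounds proved in such a run are still covered by Theorem 4.1.

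### Computing an enclosure

Let $\mathcal N$ and $\mathcal N^\theta$ be the nondominated sets of $f(S)$ and $f(S^\theta)$. Following [11], finite sets $L,U$ with $\mathcal N\subseteq L+\mathbb R^r_+$ and $\mathcal N^\theta\subseteq U-\mathbb R^r_+$ define the *pseudo enclosure* $(L+\mathbb R^r_+)\cap(U-\mathbb R^r_+)$. Its *width* is the maximum of $\min_i(u_i-\ell_i)$ over all $\ell\in L$ and $u\in U$ with $\ell\le u$.

Fix a box containing $f(X)$ in its interior. A finite set $N\subseteq f(S^\theta)$ of mutually nondominated points has a finite *local upper bound set* $U(N)$ [15]. An interior point $y$ of the box satisfies $y<u$ for some $u\in U(N)$ if and only if no point of $N$ is $\le y$. Furthermore, $\mathcal N^\theta\subseteq U(N)-\mathbb R^r_+$ by [11, Lemma 3.6].

Let $\sigma^*:=\max\{1,\sigma(W^*)\}$, where $W^*$ consists of all $x\in P\setminus S^\theta$ for which no $x'\in S$ satisfies $f(x')<f(x)$. This measures the best single relaxation for the whole nondominated set.

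**Corollary 4.4** *Let $S\ne\emptyset$, $\varepsilon>0$, and $|f_i-f_r|\le\Delta$ on $X$ for all $i$. There is a fixed list of $K=(\lfloor2\Delta/\varepsilon\rfloor+1)^{r-1}$ subproblems from which Algorithm 1 computes a nonempty pseudo enclosure of width at most $\varepsilon$, within the bounds of Theorem 4.2.*

*Suppose instead that the budget starts at two, is doubled after every complete epoch, and is never reset. Then $K+O(\sigma^*\Lambda\log(p\sigma^*\Lambda))$ MILPs with $O(p\sigma^*\log(2p\sigma^*))$ cuts each suffice.*

*Proof.* Let $\xi$ range over the vectors with $\xi_r=0$ and $\xi_i\in(-\Delta+\varepsilon\mathbb Z)\cap[-\Delta,\Delta]$ for $i<r$. Use the scalarizations $\varphi_\xi(x)=\max_i(f_i(x)-\xi_i)$ of [20] without zone constraints. Let $x^\xi$ be the returned point and $t_\xi:=\varphi_\xi(x^\xi)$. Let $N$ consist of the nondominated points among the $f(x^\xi)$. Put $U:=U(N)$ and $L:=N\cup\{\xi+(t_\xi-\varepsilon)e\}_\xi$.

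For $y\in f(S)$, choose $\xi$ with $0\le y_i-y_r-\xi_i\le\varepsilon$ for all $i$. Since $t_\xi\le\min_S\varphi_\xi\le y_r+\varepsilon$, we get $y\ge\xi+(t_\xi-\varepsilon)e$. Thus $L$ and $U$ define a pseudo enclosure.

For every $\ell\in L$, some $y\in N$ satisfies $y\le\ell+\varepsilon e$. Every $u\in U$ has a coordinate with $u_i\le y_i$, so the width is at most $\varepsilon$. For $y\in N$ and small $\tau>0$, the point $y-\tau e$ lies below some $u\in U$. As $U$ is finite, $y$ belongs to the pseudo enclosure.

Finally, the critical points of all these subproblems lie in $W^*$. The last claim therefore follows as in Theorem 4.1. □

## 5 Frame-based cuts

We now show how to approximate an unknown halfspace from inside, using only points that the MILP solver has returned.

A *frame* is a tuple $F=(y^0,\dots,y^l)$ of affinely independent points of $Y$. The *standard frame* consists of the origin and the unit vectors. We write $\lambda_0,\dots,\lambda_l$ for the barycentric coordinates with respect to $F$, and $\det F:=\det(y^1-y^0,\dots,y^l-y^0)$. Put

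$$\gamma:=\frac1{8(l+1)},\qquad V:=\big(\{0\}\cup\{\pm\gamma\rho(1+\gamma)^i\mid i\in\mathbb N_0\}\big)\cap[-1,1].$$

Then $|V|=O(\Lambda)$. For $a\in V^{l+1}$ we define

$$M_{F,a}(y):=\max_q\ \max\{|a_q|,\rho\}\,|\lambda_q(y)|,\qquad \psi_{F,a}(y):=\sum_{q=0}^la_q\lambda_q(y)-\tfrac18M_{F,a}(y).$$

The function $\psi_{F,a}$ is a minimum of $2(l+1)$ affine functions.

For the rest of this section, let $h$ be a real-valued affine function with $|h|\le1$ on $Y$, and let $\mu(y):=\max\{|h(y)|,\rho\}$. Let $a(h,F)$ be obtained by rounding the values $h(y^q)$ towards zero to elements of $V$.

**Lemma 5.1** *For $a=a(h,F)$ we have $h-\frac14M_{F,a}\le\psi_{F,a}\le h$.*

*Proof.* By the choice of $V$, $|h(y^q)-a_q|\le\gamma\max\{|a_q|,\rho\}$. Since $h=\sum_qh(y^q)\lambda_q$, it follows that $|h-\sum_qa_q\lambda_q|\le(l+1)\gamma M_{F,a}=\frac18M_{F,a}$. □

So the set $\{\psi_{F,a}>0\}$ lies in the halfspace $\{h>0\}$. If it misses a point with $h\ge\rho$, that point improves the frame. Progress is measured by

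$$\Psi_h(F):=\frac{|\det F|}{\prod_{q=0}^l\mu(y^q)}.$$

The standard frame has $\Psi_h\ge1$. By Hadamard's inequality, every frame satisfies

$$\Psi_h(F)\le l^{l/2}\rho^{-(l+1)}\le2^{(l+1)\Lambda}. \tag{5.1}$$

To control encoding lengths, we round points before using them. Let $\delta$ be the largest power of two not exceeding $\frac14(\rho/l)^{l+1}$. For $y\in Y$, let $\bar y\in Y$ be obtained by rounding all coordinates down to multiples of $\delta$.

**Lemma 5.2** *Let $\Psi_h(F)\ge1$ and $a=a(h,F)$. Let $y\in Y$ satisfy $h(y)\ge\rho$ and $\psi_{F,a}(y)\le0$. Then replacing a suitable point of $F$ by $\bar y$ yields a frame $F'$ with $\Psi_h(F')\ge2\Psi_h(F)$.*

*Proof.* Lemma 5.1 gives $M_{F,a}(y)\ge4h(y)$. Since $\max\{|a_q|,\rho\}\le\mu(y^q)$, there is an index $q$ with

$$\mu(y^q)|\lambda_q(y)|\ge4h(y).$$

For $z\in Y$, the number $\lambda_q(z)\det F$ is the determinant obtained by replacing $y^q$ by $z$. Its absolute value is at most $l^{l/2}$. Moreover, $\Psi_h(F)\ge1$ implies $|\det F|\ge\rho^l\mu(y^q)$. Hence $\mu(y^q)|\lambda_q|\le(l/\rho)^l$ on $Y$.

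An affine function bounded by $c$ in absolute value on $Y$ changes by at most $2c\delta$ from $y$ to $\bar y$. So both $\mu(y^q)\lambda_q$ and $h$ change by at most $\rho/2\le h(y)/2$. Therefore

$$\mu(y^q)|\lambda_q(\bar y)|\ge\tfrac72h(y)\qquad\text{and}\qquad\mu(\bar y)\le\tfrac32h(y).$$

In particular $\lambda_q(\bar y)\ne0$, so replacing $y^q$ by $\bar y$ gives a frame. The replacement multiplies $\Psi_h$ by $\mu(y^q)|\lambda_q(\bar y)|/\mu(\bar y)\ge7/3$. □

## 6 The relaxation-refinement routine

We construct an epoch with budget $B$. Its length $T$ is specified below.

For each constraint $j$, the epoch keeps a list of points of $Y$ with labels $-l,\dots,T$. The labels $-l,\dots,0$ belong to the standard frame. When the $t$-th point $x^t$ is passed, the rounding of $x^t_{J_j}$ receives label $t$.

A *name* $\nu$ consists of an index $j\in[p]$ and $m$ pairs $(I_i,a^i)$, where $I_i$ is an $(l+1)$-tuple of labels and $a^i\in V^{l+1}$. The number of names is

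$$R=p\big((T+l+1)|V|\big)^{m(l+1)}.$$

A name becomes *defined* once all its labels have been assigned, provided that each $I_i$ describes a frame $F_i$. We then put

$$Z_\nu:=\{y\in Y\mid\psi_{F_i,a^i}(y)>0\text{ for all }i\},\qquad Z^{\ge}_\nu:=\{y\in Y\mid\psi_{F_i,a^i}(y)\ge0\text{ for all }i\}.$$

A defined name is *active* if the bounding routine returns a positive bound for $g_j$ on the polytope $Z_\nu^\ge$. After scaling its $2m(l+1)$ affine functions, an active name is a cut with region $Z_\nu$. Every defined name with $g_j\ge\rho$ on $Z^\ge_\nu$ is active.

Let $G:=\log(8BR)$, which depends on $T$. Let $T$ be the least positive integer with $T>6Bm(l+1)\Lambda G$, and put

$$\Gamma(B):=6m(l+1)\Lambda G.$$

Since $G=O(\log(pB\Lambda T))$, this integer exists and $\Gamma(B)=O(\Lambda\log(pB\Lambda))$. Minimality gives $T=\lfloor B\,\Gamma(B)\rfloor+1$.

Every name, defined or not, carries a weight $w(\nu)$. Put $\alpha:=1/(8B)$. A set $\mathcal C$ of active names is a *net* if the following holds for all $j\in[p]$ and $y\in Y$: whenever the active names of constraint $j$ with $y\in Z_\nu$ have total weight at least $\alpha/p$, one of them belongs to $\mathcal C$.

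**Algorithm 2** Epoch with budget $B$

```
Input: budget B
 1: Set w(ν) = 1/R for every name ν
 2: for t = 1, ..., T do
 3:     Determine which of the newly defined names are active
 4:     Propose a net C as in Lemma 6.1
 5:     Wait for a point x^t that no cut in C removes, and assign label t
 6:     Double w(ν) for every active name ν that removes x^t
 7:     Replace w(ν) by (1 − 2α) w(ν) + α/R for every name ν
 8: end for
```

By the net property, the names doubled in line 6 have weight less than $\alpha/p$ for each constraint, and so less than $\alpha$ in total. Since $(1-2\alpha)(1+\alpha)+\alpha\le1$, at the start and the end of every round we have

$$\sum_\nu w(\nu)\le1\qquad\text{and}\qquad w(\nu)\ge\alpha/R=2^{-G}. \tag{6.1}$$

Small nets come from the $\epsilon$-net theorem [5, 13]. Let a finite set carry a probability measure and a family of subsets of VC dimension at most $d$, where $d\ge1$, and let $0<\epsilon\le1$. Then, with probability at least $1/2$, a sample of $O((d/\epsilon)\log(2/\epsilon))$ independent elements meets every member of the family that has measure at least $\epsilon$.

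**Lemma 6.1** *If $\sum_\nu w(\nu)\le1$, then a net of size $O(pB\log(pB))$ can be found in expected polynomial time.*

*Proof.* Fix $j$. On the active names of constraint $j$, consider the sets $\{\nu\mid y\in Z_\nu\}$ for $y\in Y$. Each name involves $m':=2m(l+1)$ affine functions. The functions of $d$ names divide $\mathbb R^l$ into at most $(dm'+1)^l$ classes, according to which of them are positive. If these names are shattered, then $2^d\le(dm'+1)^l$. Thus the VC dimension is $O(\log m')=O(1)$.

Let $w_j$ be the total weight of the active names of constraint $j$. If $w_j<\alpha/p$, none of them is needed. Otherwise apply the $\epsilon$-net theorem to the normalized weights with $\epsilon=\alpha/(pw_j)$. The sample has size $O(w_j\,pB\log(pB))$. Summing over $j$ gives the bound, because $\sum_jw_j\le1$.

A sample is verified by testing one point from each face of the arrangement of all hyperplanes involved, restricted to $Y$. This takes polynomial time because $l$ is fixed. We repeat the sampling until the test succeeds. □

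**Lemma 6.2** *If the first $t$ points of the epoch have a certificate of size $s\le B$, then $t\le s\,\Gamma(B)$.*

*Proof.* For the analysis, we attach a frame $F_{c,i}$ to each reference cut $c=(j,h)$ of the certificate and each $i\in[m]$. Initially it is the standard frame. Let $\nu(c)$ be the name formed by $j$, the labels of these frames, and the vectors $a(h_i,F_{c,i})$. By Lemma 5.1, $Z^\ge_{\nu(c)}\subseteq\{h\ge0\}$. So $g_j\ge\rho$ on this set, and $\nu(c)$ is active.

When a point $x$ is passed, choose a reference cut $c=(j,h)$ that removes it safely, and put $y:=x_{J_j}$. There are two cases.

- If $y\in Z_{\nu(c)}$, we call the round a *hit*. The weight of $\nu(c)$ is doubled.
- Otherwise Lemma 5.2 applies to some $h_i$ and $F_{c,i}$, and we call the round an *exchange*. After the weight update, we insert $\bar y$ into this frame as in the lemma. The point $\bar y$ has just received a label, so the new name $\nu(c)$ is defined and active in the next round.

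Each exchange at least doubles one of the $sm$ values $\Psi_{h_i}(F_{c,i})$, all of which are at least one. By (5.1), the number $E$ of exchanges is at most $sm(l+1)\Lambda$.

Consider the potential

$$\Phi:=\sum_c\log\frac1{w(\nu(c))}.$$

By (6.1), each term lies in $[0,G]$. The update multiplies every weight by at least $1-2\alpha$, and $(1-2\alpha)^s\ge1-2\alpha s\ge3/4$. So the update raises $\Phi$ by at most $\log(4/3)<1/2$. In a hit, the doubling improves this estimate by one. Changing the name in an exchange raises $\Phi$ by at most $G$. After $t$ rounds,

$$0\le\Phi\le sG+\frac t2-(t-E)+EG.$$

Hence $t\le2(sG+E+EG)\le6sm(l+1)\Lambda G=s\,\Gamma(B)$. □

*Proof of Proposition 3.1.* Frame points and elements of $V$ have $O(\Lambda)$ bits. Together with Lemma 6.1 this gives (i). Lemma 6.2 is (ii). For (iii), the numbers $T$ and $R$ and the encoding lengths of the weights are polynomial in $p$, $B$ and $\Lambda$, and each name is submitted to the bounding routine at most once. □

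This completes the proofs of all results in Section 4.

### Convex relaxations on the cells

The argument extends to a stronger benchmark. Let $h$ consist of $m$ affine functions with $|h_i|\le1$ on $Y$, and put

$$C(j,h):=\operatorname{conv}\{y\in Y\mid h(y)\ge0,\ g_j(y)\le0\}.$$

This is the tightest convex relaxation of constraint $j$ on the cell $\{h\ge0\}$. We call $(j,h)$ a *reference cell*. It removes $x$ safely if $h(x_{J_j})\ge\rho e$ and $x_{J_j}$ has maximum-norm distance greater than $\rho$ from $C(j,h)$. Every reference cut is a reference cell with $C(j,h)=\emptyset$.

**Corollary 6.3** *Suppose that one can decide whether $g_j$ has a nonpositive value on a given polytope. Allow the disjunction of each cut to have one additional term, a polytope whose number of facets is polynomial in $1/\rho$. Then Theorems 4.1 and 4.2 hold with reference cells in place of reference cuts, with the bounds on the number of cuts multiplied by $\Lambda$.*

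*Proof.* Declare every defined name active. Let $Q_\nu$ be the convex hull of those cubes of the grid of mesh $\rho$ on $Y$ that contain a point of $Z^\ge_\nu$ with $g_j\le0$. Let $\nu$ remove the points of $Z_\nu\setminus Q_\nu$, none of which satisfies $g_j\le0$.

If $Z_\nu^\ge\subseteq\{h\ge0\}$, then $Q_\nu\subseteq C(j,h)+[-\rho,\rho]^l$. So in a hit the name $\nu(c)$ still removes the point, and the proof of Lemma 6.2 carries over. The polytope $Q_\nu$ has at most $(2/\rho)^{l^2}$ facets. In Lemma 6.1 we therefore have $\log m'=O(\Lambda)$, which gives the additional factor. □

Proposition 3.1(iii) is not claimed for this variant.

## 7 An example and lower bounds

### Box partitions

**Example 7.1** Let $n=l\ge2$, $p=1$ and $P=X$. Let

$$f(x)=(e^\top x,-e^\top x),\qquad u^1=(l/2,-l/2),\qquad g_1(y)=2\theta-(e^\top y-l/2)^2,$$

so that we may take $\kappa=l^2$. The zone is $P_1=\{x\in X\mid e^\top x=l/2\}$, and $g_1=2\theta$ on it. The two functions $(\sqrt\theta\pm(e^\top y-l/2))/l$ form a reference cut that removes all of $P_1$ safely. With the largest admissible $\rho$, Algorithm 1 closes the zone with $O(\log(1/\theta)\log\log(1/\theta))$ MILPs as $\theta\to0$. Each of them has $O(1)$ binary variables.

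Now let $\mathcal L\le g_1$ be affine on a box, and let $x,x'\in P_1$ be points of this box at which $\mathcal L$ is positive. Swapping their $i$-th coordinates gives two points of the box with the same midpoint. At both of them, $g_1=2\theta-(x_i-x_i')^2$. Evaluating $\mathcal L$ at the midpoint shows that $|x_i-x_i'|<\sqrt{2\theta}$.

The projection of $P_1$ to the first $l-1$ coordinates contains a cube of side $1/(l-1)$. Comparing volumes, any relaxation with one affine underestimator per box, such as that of [11], needs at least

$$\big((l-1)\sqrt{2\theta}\big)^{-(l-1)}$$

boxes to close the zone.

### Arbitrary refinement rules

A *rule* is a deterministic algorithm that knows all data except $P$. It submits finite sets of cuts, with any number of functions per cut, and learns about $P$ only from the answers to (R$_k(\mathcal C)$).

In the following, $\varphi_k=0$, so the solver may return any feasible point of the MILP. We first choose the answers and then define $P$ as the finite set of these answers. Such a set is mixed-integer linear with auxiliary variables. An instance is understood to include the choices of the solver.

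**Theorem 7.2** *Let a rule and $q\in\mathbb N$ be given, and let $l=\kappa=1$, $\theta=1/(4q)$ and $\rho\le\theta/3$.*

*(i) For even $p$ and $T\in\mathbb N$, there is an instance with $K=1$ and $\sigma_1\le q(\lfloor\log T\rfloor+1)$ on which the rule submits more than $pq/2$ cuts at once or needs more than $T$ MILPs.*

*(ii) For $K,s\in\mathbb N$, there is an instance with $p=1$, $D_q\le q$ and all $\sigma_k\le s$ on which the rule submits at least $q$ cuts at once or needs more than $Ks$ MILPs.*

*Proof.* Let every $g_j(y)$ be the distance from $y$ to $\{0,1/q,\dots,1\}$. At the midpoints $c_i:=(i-\frac12)/q$, $i\in[q]$, we have $g_j=2\theta$. The region of a cut is convex, so it contains at most one midpoint. The interval of radius $\theta$ around $c_i$ gives a reference cut that removes $c_i$ safely.

(i) Let $J_j=\{j\}$. If at most $pq/2$ cuts are submitted, some $c_i$ lies in at most $p/2$ of their regions. Choose a set $A$ of $p/2$ constraints none of whose cuts contains $c_i$. Answer with $x_j=c_i$ for $j\in A$ and $x_j=0$ otherwise. Stop after $T$ answers, or when too many cuts are submitted.

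A sample of $\lfloor\log T\rfloor+1$ independent uniform indices from $[p]$ misses a given set $A$ with probability less than $1/T$. Hence some set $H$ of at most this size meets all the sets $A$ that occurred. The reference cuts for $j\in H$ and $i\in[q]$ form a certificate.

(ii) Let $n=2$, $J_1=\{1\}$, $f(x)=(x_2,-x_2)$ and $u^k=(k/K,-k/K)$. As long as fewer than $q$ cuts are submitted, answer each of the first $s$ MILPs of subproblem $k$ with a point $(c_i,k/K)$ that is not removed. Each zone then contains at most $s$ points, and $q$ reference cuts serve all zones. □

In (i), take the largest admissible $\rho$ and $T=(pq)^c$ for a large constant $c$. It follows that a rule using polynomially many MILPs in $p$, $\sigma_1$ and $\Lambda$ needs $\Omega(ps/\log(ps))$ cuts on instances with $\sigma_1\le s$, for arbitrarily large $p$ and $s$. Part (ii), with $s\ll q\ll K$, shows that no rule combines the size of individual relaxations with the MILP count of a shared one.

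**Theorem 7.3** *Let a rule be given, and let $K=p=1$, $l=2$, $\kappa=3$, $\rho\le1/64$ and $\theta=9\rho$.*

*(i) For $s,M\in\mathbb N$ with $8s\sqrt\rho\le1$, there is an instance with $\sigma_1\le s$ on which the rule submits more than $M$ cuts at once or needs more than*

$$s\left\lfloor\frac{\log(1/(8s\sqrt\rho))}{\log(2M+1)}\right\rfloor$$

*MILPs.*

*(ii) If the rule never discards a cut, there is an instance with $\sigma_1\le1$ that it does not settle with at most $\log_3(1/(8\sqrt\rho))$ cuts.*

*Proof.* Let $g_1(y)=y_1^2-y_2$ and $\tau_t(y):=2ty_1-t^2-y_2$. Then $\tau_t\le g_1$, with equality if $y_1=t$. To an interval $I=[c-d,c+d]\subseteq[0,1]$ we assign the point $z_I:=(c,c^2-d^2)\in Y$. It satisfies

$$g_1(z_I)=d^2,\qquad\tau_t(z_I)=d^2-(t-c)^2.$$

Suppose that $I$ and $I'$ are disjoint and that $t$ lies strictly between them. Then $\tau_t<0$ on the segment from $z_I$ to $z_{I'}$. So $g_1<0$ at the point of this segment with first coordinate $t$, and no cut removes both $z_I$ and $z_{I'}$. The intervals whose points are removed by a given cut therefore intersect pairwise. Hence they have a common point, and we fix one as the *mark* of the cut. If $I$ does not contain the mark, the cut does not remove $z_I$.

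(i) We proceed in $s$ phases, and phase $i$ starts with the interval $[(i-1)/s,i/s]$. In each round, split the current interval into $2M+1$ equal closed parts. Each mark lies in at most two parts, so some part $I$ contains no mark of a submitted cut. Answer with $z_I$ and continue with $I$. A phase lasts as long as the new half-length is at least $4\sqrt\rho$, which allows the stated number of rounds. All answers satisfy $g_1\ge16\rho>\theta$.

Let $t$ and $d_0$ be the center and the half-length of the last interval of a phase. Every answer $z_I$ of this phase satisfies

$$\tau_t(z_I)\ge d^2-(d-d_0)^2\ge d_0^2\ge16\rho.$$

Since $-2\le\tau_t\le1$ on $Y$, the function $(\tau_t-\rho)/3$ defines a reference cut. It removes all answers of the phase safely, so $\sigma_1\le s$.

(ii) Use a single phase. If $a$ new cuts are submitted, split the interval into only $2a+1\le3^a$ parts, since the older marks already lie outside it. We can answer as long as the total number of cuts is at most $\log_3(1/(8\sqrt\rho))$. □

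If $M$ is polynomial in $s$ and $\Lambda$, and $\rho$ is small enough, then (i) gives $\Omega(s\Lambda/\log(s\Lambda))$ MILPs. Part (ii) shows that cuts must be discarded if their number is to be bounded in terms of $p$ and $\sigma_1$ alone.

## 8 Conclusion

For Lipschitz constraints in a fixed number of variables, the size of the smallest certificate governs both the number and the size of the MILPs that relax-and-refine needs. The losses are a factor $\log(1/\rho)$ in the number and a factor $p$ in the size, up to further logarithmic factors. Deterministic rules that see the linear constraints only through the MILP solver cannot essentially avoid them. For several objectives, a single memory parameter controls the trade-off between individual and shared relaxations, and for each of its values the scheme competes with the best offline schedule.

Two questions remain open. The first is whether the list of names can be replaced by a practical separation routine with similar guarantees. The second is whether, with polynomial additional work, one can also compete with lifted formulations that encode exponentially many pieces.
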